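# Lower bounds on relay load for fault isolation in MIMO Multi-hop Control Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a MIMO Multi-hop Control Network each signal is routed separately, and any $r$ faulty relays of the sensing network can be isolated if every relay forwards $r$ signals. We show that this load is almost optimal when failures are confined to a prescribed set of exposed relays. For every $\varepsilon>0$ and all large $r$ we construct a directed acyclic network of size quasi-polynomial in $r$ in which each set of $r$ exposed relays can be isolated with load $1$. Yet a routing that serves all these sets needs load $r^{1-\varepsilon}$, however many signals are available. When all relays are exposed and load $2$ suffices for each set, we prove that the exponent is exactly $2/3$ for three-layer networks of quasi-polynomial size. We also give a polynomial-size example with symmetric links between relays that needs load $\Omega(\sqrt r)$.

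## I. Introduction

In a Multi-hop Control Network (MCN), plant and controller exchange data through wireless relays. A faulty or malicious relay corrupts the signals that it forwards, so the routing decides whether Fault Detection and Isolation (FDI) is possible. Every forwarded signal also costs the relay air time and energy in each frame.

D'Innocenzo, Di Benedetto and Smarra [1] characterized the routings that enable FDI for a given set of faulty nodes. Since that set is unknown at design time, one routing must serve all sets of up to $r$ nodes. For this purpose [1, Proposition 7] requires every node to forward at least $r$ signals, a condition that its authors call conservative.

A natural benchmark for improving it is the load needed when the routing may be tailored to the faulty set. One might hope to meet this benchmark up to logarithmic factors when signals are plentiful. We show that it can be missed by almost the whole factor $r$.

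**Paper contribution:** We work in the sensing network, with the failure model of [1]. All three lower bounds below hold for every number $\ell\ge r$ of signals.

1. Suppose that only a prescribed set of relays can fail. There are acyclic networks with $2^{(\log r)^{O_\varepsilon(1)}}$ relays where tailored routings have load $1$ and a common routing needs load $r^{1-\varepsilon}$ (Theorem 6). Load $r$ suffices on these networks, so the exponent is optimal.
2. Suppose that every relay can fail and that tailored routings have load at most $2$. On three-layer networks with $N$ relays and $\ell\ge2r$ signals, load $O(r^{2/3}\log N)$ always suffices. Load $r^{2/3-\varepsilon}$ can be necessary with quasi-polynomial $N$ (Theorem 7).
3. With every relay exposed and tailored load at most $2$, load $\Omega(\sqrt r)$ can be necessary with $N=O(r^6)$ and symmetric links between relays (Proposition 8).

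**Related work:** The sequels [2], [3] extend the solvability conditions of [1] to milder assumptions on the attack and combine them with stabilization. We know of no earlier lower bound on the cost of serving all faulty sets at once on a given radio graph.

Without a radio graph, the problem is that of combinatorial batch codes [4]. The lower bounds there come from a shortage of signals, and a random assignment has load $O(\log N)$ once $\ell\ge2r$. At our network sizes this is only polylogarithmic in $r$. Sparse recovery under graph constraints [5] minimizes the number of measurements rather than the load.

Gaps between fixed and demand-dependent routing are known for flows [6], [7]. There a path uses capacity only while its source is active. Here every route is always active, but paths of the same signal merge at no cost.

The closest phenomenon is the integrality gap of directed Steiner tree, which also measures the advantage of network coding [8]. It can be the square root of the number of terminals, on graphs of size exponential in that root [9], or a small fixed power of the network size [10]. Our bound is nearly linear in $r$, on a network where every $r$ exposed nodes have disjoint paths to the controller.

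The construction borrows consistent local marginals from [11] and the idea of testing a word on many small subsets from [12]. It also uses Bondy's observation on separating words [13] and the sunflower lemma [14].

**Notation:** We write $[n]=\{1,\dots,n\}$. Logarithms are binary and $H$ is the binary entropy function. For $\delta\le1/2$, an $n$-set has at most $2^{H(\delta)n}$ subsets of size at most $\delta n$. The restriction of a word $\sigma$ to a set $F$ of positions is $\sigma|_F$.

## II. MCN model

The sensing (observability) network is a directed graph with $\ell$ sensors, one controller and $N$ relays. Sensors have no incoming links. As in [1], a *routing* assigns to each signal $i\in[\ell]$ a *route*, which is an acyclic union of simple paths from sensor $i$ to the controller.

Let $\phi(v)$ be the set of signals whose routes contain the relay $v$, and let $\phi(S)=\bigcup_{v\in S}\phi(v)$. The *load* of the routing is $\max_v|\phi(v)|$.

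We keep two hypotheses of [1] throughout: the MCN is structurally observable, and a faulty relay adds one and the same failure signal to everything it forwards. A routing *isolates* a set $S$ of relays if the observer-based diagonal FDI problem for $S$ is generically solvable.

**Lemma 1 (from [1, Corollary 5]).** A routing isolates $S$ if and only if the sets $\phi(v)$, $v\in S$, have distinct representatives.

*Proof:* The cited criterion is stated in the disjoint union of the routes. It asks for vertex-disjoint paths from one copy of each node of $S$ to copies of the controller. Each route contains exactly one copy of the controller, which is reachable from all its nodes. Such paths therefore exist exactly when the copies can be taken in different routes. ∎

**Assumption 1.** Failures occur only in a given set $X$ of *exposed* relays. The other relays are *trusted*.

Section VI treats networks without trusted relays.

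**Definition 1.** The *separate load* $L_{\rm sep}$ is the least $L$ such that every set of at most $r$ exposed relays is isolated by some routing of load at most $L$. A routing that isolates all these sets is *common*. The *common load* $L_{\rm com}$ is the least load of a common routing.

By Lemma 1 and Hall's theorem, a routing is common if and only if
$$|\phi(S)|\ge|S|\quad\text{for every set $S$ of at most $r$ exposed relays.}\tag{1}$$
The requirement $|\phi(v)|\ge r$ of [1, Proposition 7] implies (1).

**Example 1.** Take $N>r(r-1)$ exposed relays. Link every sensor to every relay, and link all sensors and relays to the controller. Then $L_{\rm sep}=1$ for $\ell\ge r$. If $\ell=r$, condition (1) allows at most $r-1$ relays to miss any one signal, so $L_{\rm com}=r$. If $\ell=N$, then $L_{\rm com}=1$.

This gap comes only from a shortage of signals. The gaps below persist for every $\ell$.

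## III. A space of consistent marginals

Our exposed relays will be sparse points of a vector space containing one subspace $W_\sigma$ for each binary word $\sigma$. A path to the controller either enters a local test or spells a word $\tau$. Relays in a coset of $W_\sigma$ share a narrow bottleneck, except on paths with $\tau$ close to $\sigma$. A tailored routing can use $\sigma$, whereas a common routing must guess it. The main work is to ensure that all sets of $r$ exposed relays have disjoint paths.

Fix $\varepsilon\in(0,1)$, and put $\gamma=\varepsilon/7$ and $\lambda=\lceil1/\gamma\rceil$. Choose $\delta\in(0,1/2)$ with $H(\delta)\le\gamma$ and an integer $d$ with $(1-\delta)^{d\gamma}<1/4$. Put $h=d+\lambda$. These constants depend only on $\varepsilon$. Let $r$ be large in terms of them, and let $n=2\lceil\log r\rceil$, so that
$$r^2\le2^n\le(2r)^2.$$

**Lemma 2.** For every nonempty $I\subseteq[n]$ there are sets $F_1,\dots,F_n\subseteq I$, each of size at most $d$, such that every $T\subseteq I$ with $|T|>\delta|I|$ is disjoint from at most $\gamma n$ of them.

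*Proof:* Form each $F_i$ from $d$ independent uniform elements of $I$. A union bound over $T$ and over the set of indices bounds the failure probability by $4^n(1-\delta)^{d\gamma n}<1$. ∎

Let $\Omega$ be the set of pairs $(F,a)$ with $F\subseteq[n]$, $|F|\le h$ and $a\in\{0,1\}^F$. Put
$$D=|\Omega|,\qquad q=2Dn,\qquad K=4Dq,\qquad M=2^{Dn}.$$
Since $n\le D\le(2n+1)^h$, the numbers $D,q,K$ are polynomial in $n$.

**Definition 2.** Let $Z$ be the space of functions $z:\Omega\to\mathbb F_2^q$ such that, whenever $F\subseteq F'$ and $|F'|\le h$,
$$z(F,a)=\sum_{a'\in\{0,1\}^{F'}:\ a'|_F=a}z(F',a').\tag{2}$$
For $\sigma\in\{0,1\}^n$, let $W_\sigma$ consist of the functions that take one common value at all pairs $(F,\sigma|_F)$ and vanish elsewhere.

Each $W_\sigma$ is a subspace of $Z$ with $2^q$ elements, and $|Z|\le2^{Dq}$.

**Lemma 3.** Every nonzero $z\in Z$ satisfies at least one of the following.

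- (a) For some $F$, more than $\lambda$ words $a$ have $z(F,a)\ne0$.
- (b) There are $J\subseteq[n]$ with $|J|\le\lambda$ and $\tau\in\{0,1\}^n$ such that $z(F,\tau|_F)\ne0$ for all $F\supseteq J$ with $|F|\le h$.

*Proof:* Let $U_F=\{a:z(F,a)\ne0\}$. By (2), if $F\subseteq F'$, every word of $U_F$ has an extension in $U_{F'}$.

Suppose that (a) fails, and choose $F^*$ maximizing $s=|U_{F^*}|$. Then $1\le s\le\lambda$. Any $s$ distinct words can be told apart on at most $s-1$ positions: repeatedly add a position that splits a class of words not yet distinguished. Let $J\subseteq F^*$ be such a set of positions for $U_{F^*}$. By (2), all $s$ restrictions lie in $U_J$, so $|U_J|=s$.

Fix $a\in U_J$. For $F\supseteq J$ with $|F|\le h$, each of the $s$ words of $U_J$ has an extension in $U_F$, and $|U_F|\le s$. Hence $a$ has exactly one extension $a_F\in U_F$. If $J\subseteq F\subseteq F'$, then $a_F$ has an extension in $U_{F'}$, which must be $a_{F'}$.

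Define $\tau_u=a_{J\cup\{u\}}(u)$ for $u\in[n]$. Then $a_F=\tau|_F$ for every such $F$, which proves (b). ∎

**Lemma 4.** Let $Y$ be a set with $|Y|\le2^{Dn/2}$. For every $B\subseteq Y$ with $1\le|B|\le r$, let $Z(B)\subseteq Z$ have at most $M$ elements. Put each element of $Z$ in $X$ independently with probability $p=2r/2^q$. With probability tending to $1$ as $r\to\infty$:

- (a) $|X\cap Z(B)|\le|B|$ for all these $B$;
- (b) every coset of every $W_\sigma$ contains at least $r$ elements of $X$.

*Proof:* Property (a) fails with probability at most $\sum_{j=1}^r|Y|^j(pM)^{j+1}$. This tends to $0$ because $|Y|pM\le2r\,2^{-Dn/2}$.

The number of points of $X$ in a coset is binomial with mean $2r$. By Chernoff's bound, (b) fails with probability at most $2^{n+Dq}e^{-r/4}$. This tends to $0$ because $n+Dq$ is polylogarithmic in $r$. ∎

## IV. Construction of the network

Fix sets $F_1,\dots,F_n\subseteq[n]$ of size at most $d$. For each $s\in[K]$ we use two families of functions, to be chosen in Lemma 5:
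$$f_{s,F,a}:\mathbb F_2^q\to\{0,1\}^{\lceil n/\lambda\rceil}\qquad\text{for }(F,a)\in\Omega,$$
$$g_{s,i,J,a}:\mathbb F_2^q\to\{0,1\}\qquad\text{for }i\in[n],\ |J|\le\lambda,\ a\in\{0,1\}^{F_i\cup J}.$$

**Definition 3.** For $|F|\le h$ and $s\in[K]$, let
$$P_{F,s}(z)=\big(f_{s,F,a}(z(F,a))\big)_{a\in\{0,1\}^F}.$$
For $|J|\le\lambda$, $s\in[K]$ and a binary word $\tau$ of length $j\in\{0,\dots,n\}$, let
$$Q_{J,s,\tau}(z)=\big(g_{s,i,J,a}(z(F_i\cup J,a))\big)_{i,a}.$$
Here $i$ ranges over $[n]$, and $a$ ranges over the words on $F_i\cup J$ that agree with $\tau$ on $(F_i\cup J)\cap[j]$. The *final maps* are all the $P_{F,s}$ and those $Q_{J,s,\tau}$ with $\tau$ of length $n$.

Appending a letter to $\tau$ only deletes output bits of $Q_{J,s,\tau}$.

**Lemma 5.** The functions $f,g$ can be chosen so that, on every $S\subseteq Z$ with $|S|>M$, some final map takes more than $r$ values.

*Proof:* Call $3r$ distinct elements of $Z$ a *sunflower* if, at each $\omega\in\Omega$, their values are either all equal or pairwise distinct.

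The Erdős–Rado lemma [14] states that among more than $D!(k-1)^D$ distinct $D$-element sets there are $k$ whose pairwise intersections all coincide. Apply it with $k=3r$ to the graphs $\{(\omega,z(\omega)):\omega\in\Omega\}$. For large $r$ we have $D!(3r)^D\le(3rD)^D\le M$. Hence every $S$ with $|S|>M$ contains a sunflower.

Choose all the functions $f,g$ independently and uniformly. Fix a sunflower $z_1,\dots,z_{3r}$. Its values are pairwise distinct wherever $z_1-z_2$ is nonzero. Apply Lemma 3 to $z_1-z_2$, and consider the final map $P_{F,s}$ in case (a) or $Q_{J,s,\tau}$ in case (b).

In both cases the map has $n$ output positions on which the $3r$ outputs are independent and uniform in $\{0,1\}^n$. It therefore takes at most $r$ values with probability at most
$$2^{nr}(r/2^n)^{3r}=(r^3/2^{2n})^r\le2^{-r}.$$
These events are independent for the $K$ values of $s$. There are at most $2^{3rDq}$ sunflowers, and $2^{3rDq}2^{-rK}<1$. Thus some choice works for all sunflowers. ∎

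Now take the $F_i$ from Lemma 2 with $I=[n]$, and the functions from Lemma 5.

**Definition 4.** The set $Y$ of trusted relays consists of the pairs $(\pi,w)$, where $\pi$ is one of the indexed maps of Definition 3 and $w$ is a bit string in its codomain. Given $X\subseteq Z$, the network has the following links:

- from every sensor to the controller and to every $x\in X$;
- from $x\in X$ to $(\pi,\pi(x))$, for every $\pi=P_{F,s}$ and every $\pi=Q_{J,s,\tau}$ with $\tau$ empty;
- from $(Q_{J,s,\tau},w)$ to $(Q_{J,s,\tau b},w')$, for $|\tau|<n$ and $b\in\{0,1\}$, where $w'$ consists of the bits of $w$ that are retained;
- from $(\pi,w)$ to the controller, for every final map $\pi$.

The network is acyclic. Each $x\in X$ has exactly one path to the controller for each final map $\pi$, and no other paths. Every trusted relay on that path has the form $(\pi',\pi'(x))$ and determines $\pi(x)$. The same rule defines these paths for every $z\in Z$.

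For $B\subseteq Y$, let $Z(B)$ be the set of $z\in Z$ all of whose paths meet $B$. In particular $Z(\varnothing)=\varnothing$. Each final map takes at most $|B|$ values on $Z(B)$, so Lemma 5 gives $|Z(B)|\le M$ whenever $|B|\le r$.

There are at most $DK2^{n+2}$ maps, each with at most $2^hn$ output bits. Hence $|Y|=2^{O(n)}\le2^{Dn/2}$, and Lemma 4 applies. We fix a set $X$ of exposed relays with both of its properties.

## V. The load of FDI of node failures

**Theorem 6.** For every $\varepsilon\in(0,1)$ there is $C$ such that, for all large $r$, there is an acyclic network with at most $2^{(\log r)^C}$ relays and a set of exposed relays for which
$$L_{\rm sep}=1\qquad\text{and}\qquad r^{1-\varepsilon}\le L_{\rm com}\le r$$
for every number $\ell\ge r$ of sensors.

*Proof:* Take the network of Section IV. It has at most $2^{Dq}+|Y|$ relays, as required. Routing each of $r$ signals through every exposed relay, and sending the other signals directly, gives $L_{\rm com}\le r$.

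*Separate load.* Let $S\subseteq X$ with $|S|\le r$. Suppose that there are fewer than $|S|$ vertex-disjoint paths from $S$ to the relays linked to the controller. By Menger's theorem, all such paths meet a set $S_0\cup B$ with $S_0\subseteq S$, $B\subseteq Y$ and $|S_0|+|B|<|S|$. Then $S\setminus S_0\subseteq Z(B)$, contrary to Lemma 4(a).

So the disjoint paths exist. Send a different signal along each, and send the remaining signals directly. This routing has load $1$ and isolates $S$ by Lemma 1.

*Common load.* Consider a common routing of load $L$. For each pair $(x,i)$ with $x\in X$ and $i\in\phi(x)$, fix a path from $x$ to the controller in route $i$.

Choose $\sigma\in\{0,1\}^n$ and $x_0\in X$ independently and uniformly. Let $S$ be a uniform $r$-subset of $X\cap(x_0+W_\sigma)$, which exists by Lemma 4(b). For every fixed $\sigma$ and every $x\in X$,
$$\Pr[x\in S\mid\sigma]=r/|X|.\tag{3}$$

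Call $(x,i)$ *close* if the final map of its path is some $Q_{J,s,\tau}$ with $\tau$ at Hamming distance at most $\delta n$ from $\sigma$. A given pair is close with probability at most $2^{-(1-\gamma)n}\le1/r$. There are at most $L|X|$ pairs. By (3), the expected number of close pairs with $x\in S$ is at most $L$. Fix $\sigma$ and $S$ with at most $L$ such pairs.

Call a word $\tau$ *critical* if it disagrees with the corresponding prefix of $\sigma$ in more than $\delta n$ positions, while none of its proper prefixes does. A critical word is determined by its length and by the disagreements before its last letter. Hence there are at most $n2^{\gamma n}$ critical words.

Let $B$ consist of the relays $(\pi,\pi(x))$ with $x\in S$, where $\pi$ is any $P_{F,s}$ or any $Q_{J,s,\tau}$ with $\tau$ critical. If $x\in S$ and $(x,i)$ is not close, its path meets $B$, so $i\in\phi(B)$. By (1),
$$r\le|\phi(S)|\le L+L|B|.\tag{4}$$

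It remains to bound $|B|$. The elements of $S$ differ only at the pairs $(F,\sigma|_F)$. Thus $P_{F,s}$ takes at most $2^{\lceil n/\lambda\rceil}\le2^{\gamma n+1}$ values on $S$.

Likewise, the bit $(i,a)$ of $Q_{J,s,\tau}$ can vary on $S$ only if $a=\sigma|_{F_i\cup J}$. That bit is present only if $F_i$ avoids every disagreement between $\tau$ and $\sigma$. For critical $\tau$, Lemma 2 leaves at most $\gamma n$ such bits. Therefore, for large $r$,
$$|B|\le DK\big(2^{\gamma n+1}+n2^{2\gamma n}\big)\le2^{3\gamma n}\le(2r)^{6\gamma}\le r^\varepsilon-1.$$
By (4), $L\ge r^{1-\varepsilon}$. ∎

Since $\log N$ is polylogarithmic in $r$ here, under Assumption 1 no bound of the form $L_{\rm com}\le\psi(L_{\rm sep})\,r^{\alpha}(\log N)^{c}$ with fixed $\alpha<1$ and $c$ can hold, for any function $\psi$.

The loss is caused by routing signals separately. Suppose instead that each relay transmitted a single linear combination of everything it received. The generic rank of a structured transfer matrix equals the size of a maximum linking [15]. The disjoint paths found above would then make the transfer matrices of all sets of $r$ exposed relays left invertible for one choice of weights.

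## VI. Removing Assumption 1

In this section every relay is exposed.

**Definition 5.** A *three-layer network* has relays $Y_1\cup X\cup Y_2$, and the elements of $Y_1\cup Y_2$ are called *hubs*. Every sensor is linked to every hub and to the controller. Every hub is linked to the controller. All other links go from $Y_1$ to $X$ or from $X$ to $Y_2$.

**Theorem 7.**

- (i) For every $\varepsilon\in(0,1)$ there is $C$ such that, for all large $r$, some three-layer network with at most $2^{(\log r)^C}$ relays has $L_{\rm sep}\le2$ and $L_{\rm com}\ge r^{2/3-\varepsilon}$ for every $\ell\ge r$.
- (ii) Every three-layer network with $N\ge r\ge2$, $\ell\ge2r$ and $L_{\rm sep}\le2$ has $L_{\rm com}=O(r^{2/3}\log N)$.

*Proof of (i):* Keep the parameters and the space $Z$ of Section III. Take disjoint $I_1,I_2\subseteq[n]$ of size $n'=\lfloor n/6\rfloor$, so that $2^{n'}=\Theta(r^{1/3})$.

For each side $k\in\{1,2\}$, apply Lemma 2 with $I=I_k$ and then Lemma 5. A final map $Q_{J,s,\tau}$ of side $k$ depends on $\tau$ only through $\tau|_{I_k\cup J}$, and we keep one map for each such restriction. Let $Y_k$ consist of the pairs $(\pi,w)$ with $\pi$ a final map of side $k$. The neighbours of $z\in Z$ in $Y_k$ are the hubs $(\pi,\pi(z))$.

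For $B\subseteq Y_k$, let $Z(B)$ be the set of $z$ whose neighbours in $Y_k$ all lie in $B$. Lemma 5 gives $|Z(B)|\le M$ for $|B|\le r$. Choose $X$ satisfying Lemma 4 for both sides, and link it to its neighbours in the directions $Y_1\to X\to Y_2$.

By Hall's theorem, any set of at most $r$ elements of $X$ has distinct neighbours on each side. A faulty hub can be served by an additional signal passing through that hub alone. Hence $L_{\rm sep}\le2$.

Consider a common routing of load $L$. For $x\in X$ and $i\in\phi(x)$, fix a predecessor and a successor of $x$ in route $i$. Choose $\sigma$ and $S$ as in (3). Call $(x,i)$ *close* if, on each side $k$, the chosen hub belongs to a map $Q_{J,s,\tau}$ whose word differs from $\sigma$ in at most $\delta n'$ positions of $I_k$.

The two restrictions of $\sigma$ are independent, so a pair is close with probability at most $2^{-2(1-\gamma)n'}$. Fix $\sigma$ and $S$ for which at most
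$$rL\,2^{-2(1-\gamma)n'}=O(Lr^{1/3+\gamma})$$
pairs with $x\in S$ are close.

Every other pair with $x\in S$ uses a hub whose map takes at most $2^{\gamma n+1}$ values on $S$, by the count in Theorem 6. The number of such hubs adjacent to $S$ is at most
$$2DK(1+2^{n'+\lambda})\,2^{\gamma n+1}=O(r^{1/3+3\gamma}).$$
Hence $r\le|\phi(S)|=O(Lr^{1/3+3\gamma})$. Since $3\gamma<\varepsilon$, this proves (i).

*Proof of (ii):* Put $k=\lceil r^{1/3}\rceil$ and $b=\lceil C_0\log N\rceil$, where $C_0$ is a large absolute constant. If $b\ge k$, route $r$ signals through every relay, which has load $r\le k^2b$.

Otherwise use $2r$ signals, and send the rest directly. Let each hub *stock* each of these signals independently with probability $\theta=b/k$. By Chernoff's bound and a union bound, with probability more than $1/2$ all of the following hold:

- Every hub stocks at most $4r\theta$ signals.
- Every pair in $Y_1\times Y_2$ shares at least $b$ signals. The mean is $2r\theta^2\ge2b$.
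- If $x\in X$ has at least $k$ neighbours on one side, these neighbours together stock all $2r$ signals.

Replace each such large neighbourhood by a single symbol $*$, regarded as stocking every signal. An *option* of $x\in X$ is a pair of neighbours, one on each side, after this replacement. Thus $x$ has at most $k^2$ options. Give every hub the single option $(*,*)$.

For each option of each relay, draw a uniform $b$-subset of the signals stocked at both entries. If there are fewer than $b$, draw from all $2r$ signals instead. By symmetry, each draw is unconditionally a uniform $b$-subset of the $2r$ signals. Options whose entries share no hub have independent draws.

There are at most $(2N)^3$ options. For $j\le r$, the probability that some $j$ options sharing no hub draw at most $\min\{3j,r\}$ signals in total is at most
$$(2N)^{3j}(2r)^{3j}2^{-bj}.$$
The sum over $j$ is below $1/2$. Fix an outcome in which the three listed properties hold and none of these events occurs.

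Route each signal drawn for $x\in X$ through $x$ and two neighbouring hubs that stock it. Route each signal drawn for a hub through that hub alone, and send undrawn signals directly. The load is at most $\max\{k^2b,\,4r\theta+b\}=O(r^{2/3}\log N)$.

To verify (1), let $|S|\le r$. Take a routing of load at most $2$ that isolates $S$, with its distinct representative signals. The hubs before and after each $x\in S\cap X$ on its representative's route determine an option of $x$. Each hub in $S$ has its own option $(*,*)$.

A hub occurs as an entry in at most two of these options, so each option shares a hub with at most two others. Hence at least $|S|/3$ of them pairwise share no hub. Their draws contain at least $|S|$ signals, which proves (1). ∎

A polynomial gap also occurs at polynomial size, with every link between relays usable in both directions.

**Proposition 8.** For all large $r$ there is a network with at most $2r^6$ relays, all exposed, and symmetric links between relays, such that $L_{\rm sep}\le2$ and $L_{\rm com}\ge\sqrt r/21$ for every $\ell\ge r$.

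*Proof:* Take $m=r^2$ hubs, with the sensor and controller links of Definition 5, and a set $X$ of $m^3$ further relays. Join each $x\in X$ in both directions to $11$ independent uniform hubs.

The probability that some $j\le r$ elements of $X$ have fewer than $2j$ neighbours is at most
$$\sum_{j\ge1}\big(m^5(2r/m)^{11}\big)^j=\sum_{j\ge1}(2^{11}/r)^j=o(1).$$
Two distinct hubs have at most $110m$ common neighbours in expectation. By Chernoff's bound, with probability $1-o(1)$ no pair has more than $220m$. Fix a graph with both properties. By Hall's theorem, any set of at most $r$ elements of $X$ can be given two private hubs each, so $L_{\rm sep}\le2$.

Consider a common routing of load $L$, and let $A_i$ be the set of hubs on route $i$. Then $\sum_i|A_i|\le Lm$. Call signal $i$ *heavy* if $|A_i|>2Lm/r$. Fewer than $r/2$ signals are heavy.

A relay $x\in X$ on route $i$ has two distinct neighbours in $A_i$. So the number of relays in $X$ that carry a signal which is not heavy is at most
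$$110m\sum_{i\text{ not heavy}}|A_i|^2\le220L^2m^3/r.$$
If $L<\sqrt r/21$, this is less than $|X|/2$. Then $r$ relays carry only heavy signals, contradicting (1). ∎

Two questions remain open. We do not know whether the exponent of Theorem 6 can be reached at polynomial size. Nor do we know whether it can be reached, with bounded separate load, on acyclic networks without trusted relays. Theorem 7 shows that three layers do not suffice for the latter at quasi-polynomial size.
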